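# A Short Proof of the Almost-Global Convergence Criterion for the Reduced Model of Observer-Synchronized Grid-Forming Control

Claude

*Autonomous unpublished manuscript*

**Abstract—** Chen, Meng, Wang, Liu, and Zhu studied a second-order model of an observer-synchronized (OBS) grid-forming inverter connected to an infinite bus of constant frequency. Under sign assumptions on the coefficients, and with two equilibria per phase period, they proved that two integral inequalities guarantee almost-global convergence. Their proof combines a phase-plane construction with the generalized Poincaré–Bendixson theorem and Dulac's criterion. This paper proves the same theorem from one algebraic identity. Divided by its damping coefficient, the identity bounds the phase. Multiplied by the phase velocity, it gives a nonincreasing energy. Convergence of every trajectory then follows by one-variable calculus. Under the same remaining assumptions, the proof needs at most one of the two inequalities.

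**Index Terms—** Grid-forming inverter, observer-synchronized control, energy function, almost-global convergence.

## I. Introduction

A grid-forming inverter must regain synchronism after large disturbances, which linearization alone cannot guarantee. In OBS control, introduced by Nurminen *et al.* [1], a disturbance observer performs the synchronization. When the fast electrical dynamics are neglected, the closed loop reduces to a planar system in the magnitude and phase of the observer voltage.

Chen *et al.* [2] derived this system and gave explicit sufficient conditions for almost-global convergence. Theirs is the only earlier proof of that result known to me. They regard the coupling between the two states as an obstacle to a Lyapunov construction and argue geometrically instead. They confine each trajectory to a compact set, classify its possible limit sets by the Poincaré–Bendixson theorem for relatively prime analytic systems, and exclude periodic orbits and graphics by a Dulac argument [3].

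Energy methods offer a classical alternative. The damped pendulum with constant torque has served as a model of synchronization since Tricomi [4], and proving boundedness separately from the convergence of bounded solutions is standard for pendulum-like systems [5]. Monshizadeh *et al.* [6] use a kinetic-plus-potential energy to estimate regions of attraction for a swing equation with frequency-dependent coefficients. Choi, Ha, and Morales [7] use Barbălat's lemma [8] for the inertial Kuramoto model, and it plays a similar role here.

This paper shows that the OBS model admits such a treatment. It makes two contributions, both for the reduced model under the assumptions in Section II-A.

1. The convergence theorem of [2] is proved in full from one identity and two short lemmas. No planar topology or classification of limit sets is needed.
2. At most one of the two integral conditions of [2] is shown to be necessary for the argument. The sign of an equilibrium parameter determines which one.

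Several ingredients come from [2]: the voltage comparison in Lemma 1, the factorization behind (5), and the idea of measuring phase excursions by an integral over the voltage. The multiplier $M$ below is their Dulac function. The variable $\delta+F(V)$ is of the classical Liénard type [9]. What is added here is the pair of exact balance laws (7) and (9), and the proof built on them.

Section II recalls the model and derives the balance laws. Section III proves the theorem. Section IV compares the two proofs and their hypotheses, and Section V states the limits of the result.

## II. Modeling and Balance Laws of OBS Control

Throughout, $V$ is the observer-voltage magnitude, written $\hat V$ in [2], and $\delta\in\mathbb R$ is its phase relative to the grid. A dot denotes the derivative in normalized time $t$.

### A. Review of the Reduced Model

The model of [2], defined on $(0,\infty)\times\mathbb R$, is

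$$
\dot V=\frac{aV^2+b(\delta)V+c}{G(V)},\qquad 
\dot\delta=\nu(V):=\kappa\,\frac{V-V_\omega}{V},
\tag{1}
$$

where

$$
\begin{aligned}
a&=-k_ok_p(\cos\phi+k_v\sin\phi), & c&=k_oZ(k_pp_r+v_r),\\
b(\delta)&=k_o[k_pU\cos(\delta+\phi)+k_pk_vv_r\sin\phi-Z], & G(V)&=Z+k_pV\cos\phi,\\
\kappa&=k_ok_v-\Delta\omega, & V_\omega&=k_ok_vv_r/\kappa .
\end{aligned}
$$

The gains $k_o,k_p,k_v$, the voltage reference $v_r$, the grid voltage $U$, and the impedance magnitude $Z$ are positive constants. The impedance angle $\phi$, the power reference $p_r$, and the grid-frequency deviation $\Delta\omega$ are also constant. Put

$$
\sigma=\frac{V_\omega^2\cos\phi+(k_vV_\omega\sin\phi+Z/k_p)(V_\omega-v_r)-Zp_r}{UV_\omega}.
\tag{2}
$$

As in [2], the standing assumptions are

$$
a<0<c,\qquad \kappa>0,\qquad G>0\ \text{on }(0,\infty),\qquad -1<\sigma<1.
\tag{3}
$$

Let $\alpha=\arccos\sigma$, $\delta_s=\alpha-\phi$, and $\delta_u=-\alpha-\phi$. Let $b_{\max}$ and $b_{\min}$ be the extreme values of $b(\delta)$. Since $a<0<c$, each of $aV^2+b_{\max}V+c$ and $aV^2+b_{\min}V+c$ has exactly one positive root. Call these roots $V_+$ and $V_-$, respectively. The criterion of [2] involves the integrals

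$$
I_R=\int_{V_\omega}^{V_+}\Gamma(s)\,ds,\qquad 
I_L=\int_{V_-}^{V_\omega}\Gamma(s)\,ds,\qquad 
\Gamma(V)=\frac{\kappa G(V)}{V(c/V_\omega-aV)} .
\tag{4}
$$

### B. One Identity and Two Balance Laws

Set $B=k_ok_pU$ and

$$
g(\delta)=B[\cos(\delta+\phi)-\sigma],\qquad 
M(V)=\frac{G(V)}{V},\qquad 
D(V)=\frac{c/V_\omega-aV}{\kappa}.
$$

Then $M>0$, $D\ge c/(\kappa V_\omega)>0$, and $\Gamma=M/D$. Definition (2) says exactly that $g(\delta)=aV_\omega+b(\delta)+c/V_\omega$. Subtracting this from $M\dot V=aV+b(\delta)+c/V$ gives

$$
M\dot V-g(\delta)=-\Big(\frac{c}{V_\omega}-aV\Big)\frac{V-V_\omega}{V}.
$$

In other words,

$$
\boxed{\,M(V)\,\dot V+D(V)\,\dot\delta=g(\delta).\,}
\tag{5}
$$

The equilibria are therefore the points with $V=V_\omega$ and $g(\delta)=0$. Their phases are $\delta_s+2n\pi$ and $\delta_u+2n\pi$, $n\in\mathbb Z$.

*1) Phase balance:* Define the increasing function

$$
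F(V)=\int_{V_\omega}^{V}\Gamma(s)\,ds .
\tag{6}
$$

It satisfies $F(V_+)=I_R$ and $F(V_-)=-I_L$, and $F(V)$ has the sign of $\dot\delta$. Dividing (5) by $D$ gives

$$
\frac{d}{dt}\big[\delta+F(V)\big]=\frac{g(\delta)}{D(V)} .
\tag{7}
$$

*2) Energy balance:* Define

$$
W=\int_{V_\omega}^{V}M(s)\nu(s)\,ds+B\big[\sigma\delta-\sin(\delta+\phi)\big].
\tag{8}
$$

The integral is nonnegative because $\nu(s)$ has the sign of $s-V_\omega$. Multiplying (5) by $\dot\delta=\nu(V)$ gives

$$
\dot W=M\dot V\dot\delta-g(\delta)\dot\delta=-D(V)\,\dot\delta^{\,2}\le0 .
\tag{9}
$$

## III. Nonlinear Stability Analysis

Assume (3), and fix a trajectory of (1) with $V(0)>0$. The two lemmas serve to bound its energy from below.

**Lemma 1 (Voltage bounds).** *The trajectory exists for all $t\ge0$, the voltage stays in a compact subset of $(0,\infty)$, and*

$$
V_-\le\liminf_{t\to\infty}V(t)\le\limsup_{t\to\infty}V(t)\le V_+ .
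$$

*Proof.* By (1),

$$
\dot V\le\frac{aV^2+b_{\max}V+c}{G(V)}<0\quad (V>V_+),\qquad
\dot V\ge\frac{aV^2+b_{\min}V+c}{G(V)}>0\quad (V<V_-).
$$

Thus $V$ stays between $\min\{V(0),V_-\}$ and $\max\{V(0),V_+\}$. Then $\dot\delta$ is bounded, so the solution is global. Both displayed bounds are continuous functions of $V$ alone. Hence, while $V$ is at distance at least $\varepsilon>0$ from $[V_-,V_+]$, it approaches that interval at a speed bounded away from zero. This gives the asymptotic bounds. ∎

**Lemma 2 (One-sided phase bounds).** *If $I_R<2(\pi-\alpha)$, then $\delta$ is bounded above. If $I_L<2\alpha$, then $\delta$ is bounded below.*

*Proof.* Suppose that $\delta$ is unbounded above. For large $n$, let $t_n$ be the first time at which $\delta=\delta_u+2(n+1)\pi$, and let $s_n$ be the last earlier time at which $\delta=\delta_s+2n\pi$. Then $s_n\to\infty$.

On $[s_n,t_n]$ we have $g(\delta)\le0$, so $\delta+F(V)$ is nonincreasing by (7). Also $\dot\delta(t_n)\ge0$, so $F(V(t_n))\ge0$. Therefore

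$$
2(\pi-\alpha)=\delta(t_n)-\delta(s_n)\le F(V(s_n))-F(V(t_n))\le F(V(s_n)).
$$

Letting $n\to\infty$ and using Lemma 1 gives $2(\pi-\alpha)\le F(V_+)=I_R$.

If $\delta$ is unbounded below, let $t_n$ be the first time at which $\delta=\delta_u-2n\pi$, and $s_n$ the last earlier time at which $\delta=\delta_s-2n\pi$. Now $g(\delta)\ge0$ on $[s_n,t_n]$ and $F(V(t_n))\le0$. So (7) gives $2\alpha\le-F(V(s_n))$, and Lemma 1 gives $2\alpha\le I_L$. ∎

We also use Barbălat's lemma [8] in this form: *if $f\in C^2[0,\infty)$ has a finite limit and $|\ddot f|\le C$, then $\dot f\to0$.* To see this, let $t\to\infty$ and then $h\downarrow0$ in Taylor's estimate $|\dot f(t)|\le|f(t+h)-f(t)|/h+Ch/2$.

**Theorem 1 (Almost-global convergence).** *Assume (3), and suppose that*

$$
I_R<2(\pi-\alpha)\ \text{ if }\sigma<0,\qquad\quad I_L<2\alpha\ \text{ if }\sigma>0,
\tag{10}
$$

*with no further condition if $\sigma=0$. Then every trajectory of (1) with $V(0)>0$ converges to an equilibrium. The equilibria $(V_\omega,\delta_s+2n\pi)$ are locally asymptotically stable. The equilibria $(V_\omega,\delta_u+2n\pi)$ are saddles, and the union of their stable manifolds has measure zero. Every trajectory starting outside this union converges to one of the stable equilibria.*

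Theorem 1 of [2] assumes both inequalities in (10), whatever the sign of $\sigma$, and is therefore included.

*Proof.* By (10) and Lemma 2, $\sigma\delta(t)$ is bounded below. By (8), so is $W$. Since $W$ is nonincreasing, it has a finite limit.

Both $\ddot W$ and $\ddot V$ are continuous functions of $(V,\delta)$ that are periodic in $\delta$, so Lemma 1 shows that they are bounded along the trajectory. Barbălat's lemma gives $\dot W\to0$. By (9), $\dot\delta\to0$, and hence

$$
V=\frac{\kappa V_\omega}{\kappa-\dot\delta}\longrightarrow V_\omega .
$$

Barbălat's lemma applied to $V$ now gives $\dot V\to0$. By (5), $\cos(\delta+\phi)\to\sigma$. Since $|\sigma|<1$, the continuous function $\delta+\phi$ eventually stays in a single interval $(k\pi,(k+1)\pi)$. The cosine has a continuous inverse there, so $\delta$ converges to a zero of $g$. Thus the trajectory converges to an equilibrium.

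By (5), the Jacobian at an equilibrium is

$$
\begin{pmatrix}-D\nu'/M & g'/M\\ \nu' & 0\end{pmatrix},
\qquad \nu'=\kappa/V_\omega>0,\quad g'=-B\sin(\delta+\phi).
$$

Its trace is negative and its determinant has the sign of $\sin(\delta+\phi)$. So the phases $\delta_s+2n\pi$ give asymptotically stable equilibria, and the phases $\delta_u+2n\pi$ give hyperbolic saddles.

By the stable manifold theorem [3, Sec. 2.7], the points attracted to a hyperbolic saddle of a smooth planar system form an immersed $C^1$ curve. Such a curve has measure zero, and there are only countably many saddles. ∎

## IV. Comparison With the Geometric Analysis

### A. Proof Structure

Table I lists what each proof uses. The main saving is in the convergence step. In [2], that step rests on two theorems of planar dynamics, both in versions that cover graphics. Here it rests on (9) and Taylor's formula.

**Table I. Ingredients of the two proofs**

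| Step | Chen *et al.* [2] | This paper |
|---|---|---|
| Voltage | Entry into an invariant strip, with boundary tangencies examined | Asymptotic bounds only |
| Phase | Nullcline geometry, sign analysis in two regions, and a slope estimate | The sign of (7) |
| Convergence | Generalized Poincaré–Bendixson theorem, then Dulac's criterion for periodic orbits and graphics | Energy balance (9) and Barbălat's lemma |
| Exceptional set | Linearization and stable manifold theorem | The same |

### B. Sufficient Conditions

Condition (10) is strictly weaker than the pair of conditions in [2]. Take $k_o=k_p=k_v=Z=v_r=p_r=1$, $\phi=\pi/2$, $\Delta\omega=0$, and $U\ge2$. Then (3) holds, with

$$
V_\omega=1,\qquad \sigma=-1/U,\qquad \Gamma(V)=\frac1{V(V+2)} .
$$

Since $I_R<\int_1^\infty V^{-2}\,dV=1<2\pi/3\le2(\pi-\alpha)$, Theorem 1 applies for every such $U$.

On the other hand, $V_-^2+UV_-=2$ gives $V_-<2/U$, and $\Gamma(V)\ge1/(3V)$ on $(0,1]$. Hence $I_L>\frac13\ln(U/2)$, so the condition $I_L<2\alpha$ fails for large $U$. This example only separates the hypotheses and is not a practical design.

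## V. Conclusion

The reduced OBS model can be written as the identity (5). Its phase balance prevents the phase from drifting indefinitely in the direction of decreasing potential energy, and its energy balance then forces convergence. Under assumptions (3), this proves the criterion of [2] using at most one of its two integral inequalities.

Condition (10) is sufficient and is not claimed to be necessary. As in [2], the result concerns one inverter on an infinite bus of constant frequency, with the fast electrical dynamics neglected.
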